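\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage[lined]{algorithm2e}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assert}{Assertion}

\newcommand{\qed}{\hfill $\Box$ \medbreak}
\newenvironment{proof}{\noindent {\bf Proof.}}{\qed}

\def\cT{{\cal T}}
\def\cA{{\cal A}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}

\title{A Time--Memory Tradeoff for Uniform Collaborative Search\\ on the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{titlepage}
\def\thepage{}
\maketitle

\begin{abstract}
Feinerman, Korman, Lotker and Sereni showed that $k$ identical agents, which neither communicate nor know $k$, can find a treasure at distance $D$ on the grid in expected time $O(\log^{1+\epsilon}k)\cdot(D+D^2/k)$. They suggested looking for a tradeoff between running time and memory. We determine how much memory their running time requires. Agents are modeled as probabilistic finite automata that have no sensory input and can return to the source, without searching on the way back. The time bound must hold for every $k\ge1$ and every $D\le N$.

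For every constant $0<\epsilon<1$, we prove that agents tossing fair coins need
$(3-\epsilon)\log\log N-O(\log\log\log N)$
bits of memory, and that $(3-\epsilon)\log\log N+O(1)$ bits suffice. The lower bound available from earlier work is about $\log\log N$. If arbitrary transition probabilities are allowed, both of our bounds hold with $2-\epsilon$ in place of $3-\epsilon$.

The lower bounds follow from a tradeoff, tight up to a power of $\log\log N$, between the number of states, the performance of one agent, and the performance of many. Informally, an agent that must do well both alone and in a large group has to remember its age. Finally, we show that the case of a single agent is essential: if the time bound is required only for $k\ge2$, then fair coins and $(2+o(1))\log\log N$ bits suffice.
\end{abstract}
\end{titlepage}

\section{Introduction}\label{sec:introduction}

\paragraph{Background and Motivation:}
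Feinerman, Korman, Lotker and Sereni~\cite{FKLS12} proposed the following model of foraging around a nest, now known as the ANTS problem. A group of $k$ identical probabilistic agents leaves a source node of the two-dimensional grid and looks for a treasure hidden at an unknown distance $D$. The agents do not communicate. Any algorithm needs expected time $\Omega(D+D^2/k)$, and the ratio between its running time and $D+D^2/k$ is its \emph{competitiveness}. The main results of~\cite{FKLS12} concern \emph{uniform} algorithms, which have no information about $k$. Such an algorithm can be $O(\log^{1+\epsilon}k)$-competitive for any constant $\epsilon>0$, and it cannot be $O(\log k)$-competitive.

The running time thus leaves little room for improvement. For small agents such as insects, however, the complexity of the algorithm matters as well. The uniform algorithm of~\cite{FKLS12} has three nested loops. Its authors regard such iterations as possibly too complex for ants, and they offer a simpler \emph{harmonic} algorithm with a weaker guarantee. They also note that randomized counting lets an agent walk a distance $d$ with $O(\log\log d)$ bits, and they close by suggesting a tradeoff between time and memory.

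In this paper we ask how far their uniform algorithm can be simplified without weakening its guarantee. For distances up to $N$, a loop counter takes about $\log\log N$ bits, so the question is how many counters are needed. The answer is not an integer. It depends on the constant $\epsilon$ in the running time.

\paragraph{Our Results:}
We use the automaton model of Lenzen, Lynch, Newport and Radeva~\cite{LLNR14}, recalled in Section~\ref{sec:preliminaries}. An automaton has \emph{precision} $\ell$ if its non-zero transition probabilities are at least $2^{-\ell}$, so $\ell=1$ means fair coins. Let $n=\log N$ and fix $0<\epsilon<1$. Consider automata that are $O(\log^{1+\epsilon}k)$-competitive, in expected time, for all $k\ge1$ and all $D\le N$. We prove that the least number $m$ of states of such an automaton satisfies
\[
\Omega\left(\frac{n^{2-\epsilon}\,(1+n/\ell)}{\log^2 n}\right)\;\le\; m\;\le\; O\left(n^{2-\epsilon}\,(1+n/\ell)\right).
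\]
Hence the required memory is $(3-\epsilon+o(1))\log\log N$ bits with fair coins, and $(2-\epsilon+o(1))\log\log N$ bits with unrestricted precision.

More generally, suppose that one agent must find the treasure in expected time $O(\alpha D^2)$ and that every group must be $O(\beta)$-competitive, where $\alpha\ge1$, $\beta\ge n$ and $\alpha\beta\le n^2$. We show that the number of states needed is $n^3(1+n/\ell)/(\alpha\beta)$, up to a factor $O(\log^3n)$. For fair coins, this reads
\[
m\cdot\alpha\cdot\beta\;\approx\;\log^4N .
\]

The idea of the lower bound is as follows. To be useful in a large group, an agent of any age must spend a fraction $1/\beta$ of its time at each of $\Omega(n)$ distance scales. With fair coins this takes about $n^2$ states. If the agent keeps using the same states while its age doubles $w$ times, then its behavior is nearly stationary, and a stationary agent that searches alone is slower than optimal by a factor $w$. It can afford this only with probability $O(\alpha/w)$. So $w=O(\alpha\beta/n)$, and the $n^2$ states must be replaced by new ones about $n/w$ times.

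Finally, we give a variant of the harmonic algorithm that uses fair coins and $O(n^2\log n)$ states, and is $O(\log^{1+\epsilon}k)$-competitive for all $k\ge2$ and $D\le N$. Merely knowing that it is not alone therefore saves an agent at least $(1-\epsilon-o(1))\log\log N$ bits.

\paragraph{Related Work:}
The closest work is that of Lenzen et al.~\cite{LLNR14}, who measure an automaton by its \emph{selection complexity} $\chi=\lceil\log m\rceil+\log\ell$. They show that a significant speed-up is impossible if $\chi\le\log\log D-\omega(1)$, even when $k$ and $D$ are known. They obtain optimal time with $\chi=\log\log D+O(1)$ when $D$ is known, and with $\chi\le3\log\log D+O(1)$ when $k$ is known and $D$ is not. They also remark that the technique of~\cite{FKLS12} can make their algorithms uniform in $k$. For the uniform guarantee of~\cite{FKLS12} up to distance $N$, our results raise the constant in the lower bound on $\chi$ from $1$ to $3-\epsilon$, and show that this constant is optimal. They also bound the memory when the precision is unrestricted, where a bound on $\chi$ gives no information.

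Feinerman and Korman~\cite{FK17} characterize the competitiveness of uniform algorithms with unlimited memory. They also prove memory lower bounds through the size of the advice that agents need about $k$. Those bounds concern running times that uniform algorithms cannot reach. Emek et al.~\cite{ELUW13} show that constant memory gives optimal time if agents can communicate when they meet, and Cohen et al.~\cite{CELU17} study how many such agents are needed for finite expected hitting times. Clementi et al.~\cite{CDGN21} show that L\'evy walks with random exponents are optimal up to polylogarithmic factors in $D$, with high probability, once $k$ is at least polylogarithmic in $D$. Guinard and Korman~\cite{GK20} relate the cover time of a walk on a cycle to its number of step lengths.

We borrow several tools. The two-legged flights in our algorithms come from~\cite{LLNR14}. Lemma~\ref{lem:many} adapts the counting argument behind the lower bounds of~\cite{FKLS12}. We use a bound on hitting times due to Norris, Peres and Zhai~\cite{NPZ14}, and the first-passage matrix from the theory of quasi-birth-and-death processes (see~\cite{LR99}).

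\section{Preliminaries}\label{sec:preliminaries}

Agents walk on $\mathbb{Z}^2$ and start at the \emph{source} $(0,0)$. The \emph{column} of a node $x$ is its first coordinate, and $|x|$ is its hop distance from the source. Logarithms are to base~2, and $N=2^n$ for a large integer $n$.

An \emph{automaton} is a Markov chain with $m$ states and an initial state. Each state is labeled \emph{up}, \emph{down}, \emph{left}, \emph{right}, \emph{none} or \emph{home}, and the agent acts on the label whenever it enters the state. A step with one of the first four labels is a \emph{move}. A \emph{homing} step puts the agent at the source, and no nodes are searched on the way. The automaton receives no input. Time is the number of moves. (Charging for the way home would at most double it.) We assume that internal computations terminate, that is, from every state a move is eventually made with probability~1. The \emph{memory} is $\lceil\log m\rceil$ bits. The automaton has \emph{precision} $\ell$, for an integer $\ell\ge1$, if all its non-zero transition probabilities are at least $2^{-\ell}$.

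Let $T_x$ be the time at which a single agent first visits $x$. The expected time for $k$ independent agents to find a treasure at $x$ is
\[
\cT(x,k)=\int_0^\infty\Pr(T_x>u)^k\,du .
\]
An automaton is \emph{$\phi(k)$-competitive up to distance $N$} if $\cT(x,k)\le\phi(k)\cdot(|x|+|x|^2/k)$ for all $k\ge1$ and all $x$ with $1\le|x|\le N$. The automaton may depend on $N$, but not on $k$ or $x$. To make sense of $k=1$, we read $\log^{1+\epsilon}k$ as $\log^{1+\epsilon}(2k)$. An automaton is \emph{$(\alpha,\beta)$-competitive} up to distance $N$ if it is $\beta$-competitive up to distance $N$ and, in addition, $\E(T_x)\le\alpha|x|^2$ for $1\le|x|\le N$. Hidden constants may depend on $\epsilon$, but not on $N$ or $\ell$.

Our algorithms move in \emph{flights}. A flight of scale $j\ge0$ is a vertical leg followed by a horizontal leg. Each leg picks one of its two directions at random, and stops before each move with probability $2^{-j-1}$. A flight follows a shortest path and has expected length at most $2^{j+2}$. If a node is at distance $O(2^j)$ from its start, then the flight ends at that node with probability $\Omega(4^{-j})$ and visits it with probability $\Omega(2^{-j})$. A \emph{sortie} is a flight from the source followed by a homing step.

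A coin of bias $2^{-j}$, and hence a flight of scale $j$, takes $O(1+j/\ell)$ states. A distribution on $M$ values, each of probability at least $2^{-B}$, can be sampled up to a factor~2 with fair coins and $O(M+B)$ states. To do so, round the probabilities down to powers of two, place the values at the corresponding depths of a binary tree, and start again from any unused leaf (cf.~\cite{KY76}).

We use two elementary lemmas, which are proved in the Appendix.

\begin{lemma}\label{lem:rounds}
Consider independent, identically distributed rounds. A round has duration $\xi$, is successful with probability $q>0$, and ends the sequence with probability $p$. Suppose that $u>0$ and the integer $M\ge1$ satisfy $(M-1)\bigl(p+\E(\min(\xi,u))/u\bigr)\le1/4$. Then a successful round starts by time $u$ with probability at least $\min(1,Mq)/8$.
\end{lemma}

\begin{lemma}\label{lem:group}
Let $\phi$ be non-decreasing with $\phi(1)=1$, let $k_0\in\{1,2\}$, and let $D=|x|\ge1$. Suppose that $\cT(x,k_0)\le\alpha D^2$ and that, for positive constants $c$ and $C$,
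\begin{equation}\label{eq:early}
\Pr(T_x\le Ct)\ge\frac{c\,t}{D^2\,\phi(D^2/t)}\qquad\text{for all } D\le t\le D^2 .
\end{equation}
Then $\cT(x,k)=O\bigl(D+(\alpha+\phi(k))D^2/k\bigr)$ for all $k\ge k_0$.
\end{lemma}

\section{Upper Bounds}\label{sec:upper}

\subsection{Searching with Coarse Knowledge of Age}

Let $w\le g\le2n$ be powers of two. In Algorithm~\ref{alg:block}, the agent remembers its age only up to a factor of about $4^w$, and it spreads its effort over $O(g)$ distance scales at a time. We set $\theta_e=Kw\,4^{(e+1)w}$, where $K\ge8$ is a sufficiently large constant power of two.

\begin{algorithm}[ht]
\For(stage $e$){$e$ from $0$ to $\lfloor n/w\rfloor$}{
\Repeat(one round){the stage has ended}{
Choose $W\in\{w,4g\}$ with a fair coin\;
Choose $j$ uniformly in $\{ew,\ldots,ew+W-1\}$\;
With probability $2^{-j}$, make a sortie of scale $j$\;
If $e<\lfloor n/w\rfloor$, end the stage with probability $1/\theta_e$\;
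}}
\caption{The algorithm $\cA_{g,w}$.}\label{alg:block}
\end{algorithm}

\begin{lemma}\label{lem:block}
Algorithm $\cA_{g,w}$ can be implemented with precision $\ell$ and $O((ng/w)(1+n/\ell))$ states. There is a constant $C$ such that, for $1\le D=|x|\le N$,
\begin{itemize}
\item[(i)] $\E(T_x)=O(wD^2)$, and
\item[(ii)] $\Pr(T_x\le Ct)=\Omega(t/(gD^2))$ whenever $D\le t\le D^2$ and $D^2/t\le2^g$.
\end{itemize}
\end{lemma}
\begin{proof}
There are $O(ng/w)$ pairs $(e,j)$, and all coins have bias $2^{-O(n)}$. This gives the number of states. Note that a round has expected duration at most~4. Let $j_0=\lceil\log D\rceil$.

(i) Let $e_0=\lfloor j_0/w\rfloor$. The stages before $e_0$ contain $\sum_{e<e_0}\theta_e=O(wD^2)$ rounds in expectation. For $e\ge e_0$, consider the sorties of scale $\max(j_0,ew)$. They show that a round of stage $e$ finds $x$ with probability at least $1/b_e$, where $b_e=C'w\,4^{\max(j_0,ew)}$ and the constant $C'$ does not depend on $K$. So, once stage $e$ begins, it contributes at most $b_e$ rounds in expectation until $x$ is found, and it ends without finding $x$ with probability at most $b_e/\theta_e$. Taking $K\ge2C'$ gives $b_{e+1}/\theta_e\le1/2$. The stages $e\ge e_0$ thus contribute at most
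\[
\sum_{e\ge e_0}b_e\prod_{e_0\le e'<e}\frac{b_{e'}}{\theta_{e'}}\le2b_{e_0}=O(wD^2)
\]
rounds in expectation. The claim follows from Wald's identity.

(ii) Let $e$ be the largest integer $e\ge0$ with $w4^{ew}\le t$, or $e=0$ if there is none. Then $ew\le j_0$ and $t<\theta_e/K$. Since $D^2\le2^gt$, we also have $j_0<ew+4g$. Hence a round of stage $e$ finds $x$ within $D$ moves with probability $\Omega(1/(gD^2))$. The earlier stages take expected time $O(t)$, so stage $e$ begins by time $O(t)$ with probability at least $1/2$. Now apply Lemma~\ref{lem:rounds} to stage $e$, with $M=\lceil t\rceil$ and $u=32t$.
\end{proof}

\subsection{Uniform Algorithms with Few States}

\begin{theorem}\label{thm:upper}
For every constant $0<\epsilon<1$ and every $\ell$, there is an automaton with precision $\ell$ and $O(n^{2-\epsilon}(1+n/\ell))$ states that is $O(\log^{1+\epsilon}k)$-competitive up to distance $N$.
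\end{theorem}
\begin{proof}
Let $\delta=(1-\epsilon)/2$. For each power of two $g\le2n$, let $w_g$ be the least power of two that is at least $\max\{1,g^\epsilon(g/(2n))^\delta\}$. Note that $w_g\le g$. The agent picks $g$ once, with probability $\Theta(g^{-\epsilon})$, and runs $\cA_{g,w_g}$. Summing over powers of two, we have
\[
\sum_g\frac{ng}{w_g}\le n\,(2n)^\delta\sum_gg^{\delta}=O(n^{2-\epsilon})
\qquad\text{and}\qquad
\sum_gg^{-\epsilon}w_g\le2\sum_g\Bigl(g^{-\epsilon}+\Bigl(\frac{g}{2n}\Bigr)^{\delta}\Bigr)=O(1).
\]
By Lemma~\ref{lem:block}, the first bound gives the number of states, and the second gives $\E(T_x)=O(D^2)$ for $D=|x|\le N$. Given $D\le t\le D^2$, apply part (ii) of that lemma to the least power of two $g\ge\log(2D^2/t)$, which is at most $2n$. This yields~\eqref{eq:early} with $\phi(y)=\log^{1+\epsilon}(2y)$, and Lemma~\ref{lem:group} completes the proof.
\end{proof}

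\begin{theorem}\label{thm:upper2}
Let $\alpha\ge1$, $\beta\ge n$ and $\alpha\beta\le n^2$. For every $\ell$, there is an automaton with precision $\ell$ and $O(n^3(1+n/\ell)/(\alpha\beta))$ states that is $(O(\alpha),O(\beta))$-competitive up to distance $N$.
\end{theorem}
\begin{proof}
Let $g$ be a power of two in $[n,2n]$, and let $w$ be the largest power of two not exceeding $\alpha\beta/n$. With a probability $p=\Theta(n/\beta)$, where $p\le1/2$, the agent runs $\cA_{g,w}$. Otherwise it runs $\cA_{1,1}$. This takes $O((n^2/w+n)(1+n/\ell))$ states, as required. By Lemma~\ref{lem:block}, $\E(T_x)=O((pw+1)|x|^2)=O(\alpha|x|^2)$, and~\eqref{eq:early} holds with $\phi(1)=1$ and $\phi(y)=\beta$ for $y>1$. Since $\alpha\le\beta$, the claim follows from Lemma~\ref{lem:group}.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We now show that both constructions are nearly optimal.

\begin{theorem}\label{thm:lower}
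Let $\alpha\ge1$, $\beta\ge n$ and $\alpha\beta=O(n^2)$. Every automaton with precision $\ell$ that is $(\alpha,\beta)$-competitive up to distance $N$ has
\[
m=\Omega\left(\frac{n^3\,(1+n/\ell)}{(\alpha\beta+n\log n)\log^2n}\right).
\]
\end{theorem}

\begin{corollary}\label{cor:lower}
Fix a constant $0<\epsilon<1$. Every automaton with precision $\ell$ that is $O(\log^{1+\epsilon}k)$-competitive up to distance $N$ has $\Omega(n^{2-\epsilon}(1+n/\ell)/\log^2n)$ states.
\end{corollary}

Indeed, such an automaton is $(O(1),O(n^{1+\epsilon}))$-competitive, because $\cT(x,k)\le\cT(x,N)$ for $k>N$.

The rest of the section proves Theorem~\ref{thm:lower}. Fix an automaton as in the theorem, and set
\[
R=n^3\qquad\text{and}\qquad L=\lceil N^{0.6}\rceil .
\]
We may assume that $m\le R$. All probabilities refer to a single agent. Unless stated otherwise, $t$ is an integer in $[N^{0.9},N^{0.99}]$. In this section $D$ is always a power of two with $3D\le N$, and
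\[
S_D=\{D+1,\ldots,2D\}\times\{1,\ldots,D\}.
\]
Each $x\in S_D$ satisfies $|x|\le3D$, and hence $\E(T_x)\le9\alpha D^2$.

\subsection{Trips and Bridges}

We observe the agent at a random time. Just before each move, a \emph{$t$-alarm} rings with probability $1/t$, independently of everything else. Only its first ring matters, and it does not affect the agent. The expected number of moves before the alarm is less than $t$. So, if $x$ is chosen uniformly in $S_D$, independently of the agent, then
\begin{equation}\label{eq:before}
\Pr(\text{some move before the alarm ends at }x)\le t/D^2 .
\end{equation}
The homing steps cut the execution into \emph{trips}, each starting at the source. The \emph{last trip} is the trip during which the alarm rings, taken up to the ring.

A \emph{path} is a finite sequence of states with no homing step. We draw it starting from column~0. Its \emph{$t$-weight} is the probability that an agent in its first state follows it before the $t$-alarm rings. Let $A(a,b)$ be the weight of the one-step path from $a$ to $b$. Let $\Psi_t(a,b)$ be the total weight of the paths from $a$ to $b$, including the trivial path if $a=b$. This is finite, because the expected number of steps before the alarm is finite. We also use these notions with $t=N$.

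A \emph{bridge} from $a$ to $b$ is a path from $a$ to $b$ chosen with probability proportional to its weight. A bridge is a Markov chain: it steps from $c$ to $c'$ with probability $A(c,c')\Psi_t(c',b)/\Psi_t(c,b)$, and it stops at $b$ with probability $1/\Psi_t(b,b)$. The probability that the last trip equals a given path is the weight of that path, times a factor that depends only on its first and last states. Thus, \emph{given its first and last states, the last trip is a bridge}.

The following lemma says that an agent with few states cannot go far and still control where it stops. We use Proposition~1.1 of~\cite{NPZ14}: in a Markov chain with $M$ states and any starting state, the probability that a given state is first visited exactly at step $s$ is at most $M/s$. (It is stated for $s>M$, and is trivial for $1\le s\le M$.)

\begin{lemma}\label{lem:spread}
For all integers $r\ge1$ and $y$, a bridge reaches column $r$ and ends in column $y$ with probability at most $3m^2/r$.
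\end{lemma}
\begin{proof}
Let $H$ be the rightmost column of the bridge. For $0\le s\le H$, let $c_s$ be its state when it first arrives in column $s$. The sequence $(c_s)$ is a Markov chain that is killed after index $H$. Fix a state $c$. Add two absorbing states, one entered when the chain is killed at $c$, and the other when it is killed elsewhere. The cited proposition gives $\Pr(H=s,\,c_s=c)\le(m+2)/(s+1)$.

Given $H=s$ and $c_s=c$, the horizontal displacement after the first arrival in column $s$ has a distribution $\pi_c$ that does not depend on $s$. The probability in question is therefore at most
\[
\sum_c\sum_{s\ge r}\frac{m+2}{r}\,\pi_c(y-s)\le\frac{m(m+2)}r\le\frac{3m^2}{r}.
\]
\end{proof}

\subsection{Constraints Imposed by a Single Agent}

Suppose that the agent starts in state $a$. It completes a \emph{tour} at the first moment at which it is in state $a$ and has reached the column $L$ to the right of its starting node, provided that neither a homing step nor the $t$-alarm has occurred by then. We call $a$ \emph{roaming} (for $t$) if a tour is completed with probability at least $1/2$. States labeled home are not roaming. A roaming state is \emph{live} (for $t$) if the agent, started in the usual way, visits it before the $t$-alarm with probability at least $R^{-2}$.

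An agent in a roaming state is likely to get lost.

\begin{lemma}\label{lem:lost}
Let $a$ be roaming for $t$, let $D^2\ge R^3t$, and let $x$ be uniform in $S_D$. Start the agent in state $a$ at any fixed node. With probability at least $1/2-o(1)$, no move that is among its first $N$ moves and precedes its first homing step ends at $x$.
\end{lemma}
\begin{proof}
With probability at least $1/2$, the agent gets $L$ columns to the right before the $t$-alarm and before homing. By~\eqref{eq:before}, the moves before the alarm find $x$ with probability $o(1)$. It remains to consider the moves that are preceded by a path from $a$ that reaches column $L$ and has fewer than $N$ moves.

The probability of following such a path is at most three times its $N$-weight. Let $\kappa(b)$ be the probability that the step after state $b$ is a move. Then $\sum_b\Psi_N(a,b)\kappa(b)/N\le1$, as this is the probability that the $N$-alarm rings before homing. For the next move to end in $S_D$, the path must end in one of $D+2$ prescribed columns. By Lemma~\ref{lem:spread}, the expected number of such moves is at most $3N(D+2)\cdot3m^2/L$. Since $D\ge N^{0.45}$, one of them ends at $x$ with probability $O(m^2N/(LD))=o(1)$.
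\end{proof}

\begin{corollary}\label{cor:home}
From every live state, a state labeled home can be reached.
\end{corollary}
\begin{proof}
Suppose not. Take $R^3t\le D^2<4R^3t$ and a uniform $x\in S_D$. Lemma~\ref{lem:lost} and~\eqref{eq:before} give $\Pr(T_x>N)\ge R^{-2}/3-R^{-3}$. But Markov's inequality gives $\Pr(T_x>N)\le9\alpha D^2/N=O(R^4N^{-0.01})$.
\end{proof}

Let $\tau_a$ be the number of moves that an agent starting in state $a$ makes until it is in state $a$ again. Here homing is allowed, and $\tau_a=\infty$ if there is no return. Define
\[
\mu_a(u)=\E(\min(\tau_a,u)).
\]
This is positive and non-decreasing in $u$. Roughly, $1/\mu_a(u)$ is the rate at which the agent revisits $a$ over a period of length $u$. The next two lemmas show that a roaming state matters little if $\mu_a$ is growing slowly, and also if $\mu_a$ has grown a lot since the state was live.

\begin{lemma}\label{lem:stable}
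Let $w\ge20\log R$ be an integer with $2^wt\le N$. Call a state $a$ \emph{stable} if $\mu_a(2^wt)\le2\mu_a(t)$. The probability that the agent visits a stable roaming state before the $t$-alarm is at most $4000\,\alpha/w$.
\end{lemma}
\begin{proof}
At least $w/3$ powers of two $D$ satisfy $R^3t\le D^2\le2^wt/w$. Choose $D$ uniformly among them, and then $x$ uniformly in $S_D$. Let $u=wD^2/100$. Note that $u\le2^wt$ and $t=o(u)$.

\begin{assert}\label{as:slow}
Start the agent at any fixed node, in a stable roaming state $a$. With probability at least $1/4$, none of its first $u$ moves ends at $x$.
\end{assert}

To see this, cut the execution into cycles at the returns to $a$. Modify it by interrupting any cycle after $2^wt$ moves and starting a new cycle from the current node. This does not affect the first $u$ moves. The cycles, viewed as sequences of labels, are now independent and identically distributed. Each has $\mu:=\mu_a(2^wt)\le2t$ moves in expectation.

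Let $M=\lceil4u/\mu\rceil\le5u/\mu$. Count the moves in the first $M$ cycles, counting at most $t$ per cycle. By stability, the count has mean $M\mu_a(t)\ge2u$. Its variance is at most $t$ times its mean. By Chebyshev's inequality, the first $M$ cycles contain the first $u$ moves with probability $1-o(1)$.

Lemma~\ref{lem:lost} deals with the moves before the first homing step. For the later moves, we may assume that a cycle contains a homing step with positive probability. Extend the sequence of cycles to a two-sided independent sequence, and compute each position from the most recent homing step. The resulting process is stationary from cycle to cycle, and it agrees with the modified execution from the first homing step on. Let $\nu(D)$ be the expected number of moves in one of its cycles that end in $S_D$. The sets $S_D$ are disjoint, so $\sum_D\nu(D)\le\mu$. Given $D$, the first $M$ cycles find $x$ after a homing step with probability at most
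\[
M\nu(D)/D^2\le w\,\nu(D)/(20\mu).
\]
The average of this bound over $D$ is at most $3/20$. Since $1/2-3/20-o(1)\ge1/4$, Assertion~\ref{as:slow} follows.

Let $h$ be the probability in the lemma. Apply Assertion~\ref{as:slow} at the first visit to a stable roaming state. Together with~\eqref{eq:before}, it gives $\Pr(T_x>u)\ge h/4-R^{-3}$. By Markov's inequality, $\Pr(T_x>u)\le900\alpha/w$. As $w\le n$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:fade}
Let $a$ be live for $t$, and let $t\le t'\le N$. With a $t'$-alarm, the last trip contains $a$ with probability at most $R^6\mu_a(t)/\mu_a(t')$.
\end{lemma}
\begin{proof}
Let $\Gamma(u)$ be the expected number of visits to $a$ before a $u$-alarm, for an agent that starts in $a$. Then $1/\Gamma(u)=\E(1-(1-1/u)^{\tau_a})$. For every integer $s\ge0$, the quantity $1-(1-1/u)^s$ lies between $\min(s,u)/(2u)$ and $\min(s,u)/u$. Hence
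\begin{equation}\label{eq:green}
u/\mu_a(u)\le\Gamma(u)\le2u/\mu_a(u).
\end{equation}
The \emph{sequel} of a visit to $a$ is the sequence of steps that follows it, up to the next homing step or return to $a$, and cut after $N$ moves. It is independent of the past. Let $\eta$ be its expected number of moves. The $t'$-alarm rings before the next homing step or return with probability at most $\eta/t'$. Splitting according to the last visit to $a$ before that alarm, we see that the last trip contains $a$ with probability at most $\Gamma(t')\,\eta/t'\le2\eta/\mu_a(t')$. So it suffices to prove that $2\eta\le R^6\mu_a(t)$.

From now on, consider only the visits to $a$ before the $t$-alarm. Let $V$ be their expected number. Since $a$ is live, $V\ge R^{-2}\Gamma(t)$. Call a visit \emph{late} if the path that leads to it from the first visit to $a$ in the same trip reaches column $L$. Such a path is a tour followed by an arbitrary path from $a$ to $a$, so these paths have total weight at least $\Psi_t(a,a)/2$. The expected number of late visits is thus at least $V/2$. By Lemma~\ref{lem:spread}, the expected number of late visits made in any given column of the grid is at most $3m^2V/L$.

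Take $R^3t\le D^2<4R^3t$ and a uniform $x\in S_D$. By~\eqref{eq:before} and the strong Markov property, the expected number of visits made at or after the discovery of $x$ is at most $R^{-3}\Gamma(t)\le V/R$. Now fix a possible sequel $\omega$. Each of its moves can end in $S_D$ only if the visit is made in one of $D$ columns. So the expected number of late visits from which $\omega$ would lead to $x$ is at most
\[
N\cdot D\cdot\frac{3m^2V}{L}\cdot\frac1{D^2}=o(V).
\]
Hence, for every $\omega$, there are in expectation at least $V/4$ visits that precede the discovery of $x$ and from which $\omega$ would miss $x$. The sequels of distinct visits are disjoint, and each is independent of the past and of $x$. Therefore $\E(T_x)\ge\eta V/4$. Using~\eqref{eq:green}, we conclude that
\[
\eta\le36\alpha D^2/V\le144\,\alpha R^5\mu_a(t)\le R^6\mu_a(t)/2 .
\]
\end{proof}

\subsection{Constraints Imposed by Many Agents}

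For $D\in[N^{0.7},N^{0.8}]$, let $E_D$ be the event that the move just after the $t$-alarm ends in $S_D$. These events are disjoint. If $E_D$ occurs, then the last trip ends in one of the columns $D,\ldots,2D+1$.

\begin{lemma}\label{lem:many}
For every such $D$, we have $\Pr(E_D)\ge1/(222\beta)$.
\end{lemma}
\begin{proof}
Let $k=\lceil36\beta D^2/t\rceil$ and $x\in S_D$. Then $\cT(x,k)\le\beta(3D+9D^2/k)\le t/2$. By Markov's inequality and a union bound over the agents, $\Pr(T_x\le t)\ge1/(2k)\ge t/(74\beta D^2)$. So, in expectation, at least $t/(74\beta)$ of the first $t$ moves end in $S_D$. For each $s\le t$, the alarm first rings just before move $s$ with probability at least $1/(3t)$.
\end{proof}

The next lemma shows that reaching all these distances takes many roaming states.

\begin{lemma}\label{lem:scales}
Let $Y$ be a set of states that are live for $t$. Let $B$ be the event that the last trip contains a roaming state outside $Y$. If $\Pr(B)\le n/(10^4\beta)$, then $|Y|=\Omega(n(1+n/\ell)/\log n)$.
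\end{lemma}
\begin{proof}
For $b,c\in Y$, let $G(b,c)$ be the total $t$-weight of the paths from $b$ to $c$ that stay in $Y$ and end with their first arrival in column~1. The matrix $G$ is substochastic. It governs the states in which the agent first arrives in columns $1,2,\ldots$, for as long as it stays in $Y$ and the alarm does not ring. Call $D\in[N^{0.7},N^{0.8}]$ \emph{free} if $G$ has no eigenvalue $\lambda$ with $R^{-10}/D\le|1-\lambda|\le R^{10}/D$.

\begin{assert}\label{as:free}
If $D$ is free, then $\Pr(E_D\setminus B)=O(R^{-2})$.
\end{assert}

For $c\in Y$ and $r>1$, define
\[
\gamma_c(r)=\frac1r\sum_{s\ge0}(1-1/r)^s\,G^s(c,c).
\]
If $\sigma\le\infty$ is the return time to $c$ in the chain $G$, then $1/\gamma_c(r)=\E\bigl(\sum_{0\le s<\sigma}(1-1/r)^s\bigr)$. So $\gamma_c$ is non-increasing. Taking a trace gives
\[
\sum_{c\in Y}\gamma_c(r)=\sum_\lambda\frac1{1+(r-1)(1-\lambda)},
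\]
where $\lambda$ runs over the eigenvalues of $G$ with multiplicity. Note that $\mathrm{Re}(1-\lambda)\ge0$. Let $r_1=\lceil D/R^4\rceil$ and $r_2=R^7D$. Since $D$ is free, each term on the right is either within $R^{-3}$ of $0$ at both $r_1$ and $r_2$, or within $R^{-3}$ of $1$ at both. By monotonicity, $\gamma_c(r_1)-\gamma_c(r_2)\le2mR^{-3}\le1/(16m)$ for every $c\in Y$. Call $c$ \emph{heavy} if $\gamma_c(r_1)\ge1/(8m)$. We have shown that
\begin{equation}\label{eq:heavy}
\sum_{s\ge0}G^s(c,c)\ge r_2\,\gamma_c(r_2)\ge\frac{r_2}{16m}\qquad\text{for every heavy state } c .
\end{equation}

Let $\Delta=2nr_1$ and $J=(2n+1)m$, so that $\Delta\ge L$ and $2J\Delta\le D$. Suppose that $E_D\setminus B$ occurs. For $1\le j\le J$, let \emph{piece} $j$ be the part of the last trip from its first arrival in column $(2j-1)\Delta$ to its first arrival in column $2j\Delta$. One of the following three cases holds.

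\emph{Case 1: every piece contains a state outside $Y$.} These states are not roaming, since $B$ does not occur. One of them, say $a$, appears in at least $2n+1$ pieces. A tour that starts by the end of piece $j$ starts in column at most $2j\Delta$. It is therefore completed no later than any appearance of $a$ in a later piece. So, from the first appearance of $a$ in the first of these pieces, the agent completes $2n$ tours in a row. Each tour is completed with conditional probability less than $1/2$. Take a union bound over $a$ and over the move that starts that piece. As there are fewer than $t$ moves before the alarm in expectation, this case has probability at most $mt\,2^{-2n}\le m/N$.

\emph{Case 2: some piece stays in $Y$ and contains no heavy state.} Start the chain $G$ anywhere. A state $c$ that is not heavy appears among its first $r_1$ states at most
\[
\sum_{s<r_1}G^s(c,c)\le3r_1\gamma_c(r_1)\le3r_1/(8m)
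\]
times in expectation. So the chain survives for $r_1$ states, none of them heavy, with probability at most $3/8$. In the present case this happens $2n$ times in a row. By a union bound over the move that starts the piece, the case has probability at most $t\,2^{-2n}\le1/N$.

\emph{Case 3: the last trip is in a heavy state in some positive column.} Condition on the first and last states of the last trip, so that it is a bridge. Stop the bridge the first time it is in a heavy state $c$ in a positive column. Let $f$ be the probability that the chain $G$ returns from $c$ to $c$. By~\eqref{eq:heavy}, $1-f\le16m/r_2$. The bridge follows any given path from $c$ to $c$ with probability equal to the weight of that path, since the factors $\Psi_t$ cancel. So it continues with $R^4D$ such returns, except with probability at most $R^4D(1-f)\le16/R^2$. Each return gains at least one column, so the bridge then reaches column $R^4D$. By Lemma~\ref{lem:spread}, the probability that it reaches this column and ends in one of the columns $D,\ldots,2D+1$ is at most $3m^2(D+2)/(R^4D)=O(R^{-2})$.

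Adding the three cases proves Assertion~\ref{as:free}.

\begin{assert}\label{as:roots}
If $G$ has $Z$ distinct eigenvalues within distance $N^{-0.6}$ of $1$, then $|Y|=\Omega(Z(1+n/\ell))$.
\end{assert}

Clearly $|Y|\ge Z$. Write the restriction of $A$ to $Y$ as $A_++A_0+A_-$, according to whether a step increases, keeps or decreases the column. Conditioning on the first step gives $G=A_++A_0G+A_-G^2$. Applying this identity to an eigenvector shows that every non-zero eigenvalue of $G$ is a zero of
\[
F(\lambda)=\det\bigl(I-\lambda^{-1}A_+-A_0-\lambda A_-\bigr).
\]
On the disk $|\lambda-1|\le1/2$, the function $F$ is analytic and each row of the matrix has absolute sum at most~3. So $|F|\le3^{|Y|}$ there.

By Corollary~\ref{cor:home}, the complement of $Y$ can be reached from every state of $Y$. List $Y$ as $c_1,c_2,\ldots$ in non-increasing order of distance to the complement in the transition graph. Let $f_j$ be the total weight of the paths from $c_j$ that stay in $\{c_1,\ldots,c_j\}$ and end with their first return to $c_j$. By Cramer's rule, $1-f_j$ is the ratio of the leading principal minors of $I-A_+-A_0-A_-$ of orders $j$ and $j-1$. Thus $F(1)=\prod_j(1-f_j)$. The state $c_j$ has a transition that leaves $\{c_1,\ldots,c_j\}$, so $1-f_j\ge2^{-\ell}$. Jensen's formula now gives
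\[
Z\log(N^{0.6}/2)\le\log\bigl(3^{|Y|}/F(1)\bigr)\le(\ell+2)\,|Y| ,
\]
which proves Assertion~\ref{as:roots}.

Suppose that at least $n/20$ values of $D$ are free. Then Lemma~\ref{lem:many} and Assertion~\ref{as:free} give
\[
\Pr(B)\ge\frac n{20}\left(\frac1{222\beta}-O(R^{-2})\right)>\frac n{10^4\beta},
\]
contrary to the assumption. So at least $n/20-1$ powers of two in $[N^{0.7},N^{0.8}]$ are not free. One eigenvalue accounts for at most $20\log R+1$ of them, and it then lies within $R^{10}N^{-0.7}\le N^{-0.6}$ of~$1$. Hence Assertion~\ref{as:roots} applies with $Z=\Omega(n/\log n)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Set
\[
w=\lceil10^8\alpha\beta/n+20\log R\rceil\qquad\text{and}\qquad t_i=2^{\lceil0.9n\rceil+iw}.
\]
For any $t$, the probability that the last trip contains a roaming state that is not live is at most $mR^{-2}\le1/R$. Note that $1/R=o(n/\beta)$.

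If $w>n/25$, then $\alpha\beta=\Omega(n^2)$. In this case the theorem follows from Lemma~\ref{lem:scales}, applied to $t_0$ and the set of all live states.

Otherwise, let $M=\lfloor n/(25w)\rfloor\ge n/(50w)$, and note that $t_M\le N^{0.99}$. For a state $a$, let $i(a)$ be the least $i$ such that $a$ is live for $t_i$, if there is one. For $0\le i<M$, let $Y_i$ be the set of states $a$ that are live for $t_i$ and satisfy
\begin{equation}\label{eq:active}
\mu_a(t_{i+1})>2\mu_a(t_i)\qquad\text{and}\qquad\mu_a(t_i)<R^8\mu_a(t_{i(a)}).
\end{equation}
A state outside $Y_i$ that is roaming for $t_i$ is either not live, or violates one of these two conditions. By Lemmas~\ref{lem:stable} and~\ref{lem:fade}, the last trip for a $t_i$-alarm contains such a state with probability at most
\[
\frac1R+\frac{4000\,\alpha}w+\frac m{R^2}\le\frac n{10^4\beta}.
\]
So Lemma~\ref{lem:scales} gives $|Y_i|=\Omega(n(1+n/\ell)/\log n)$ for every $i<M$.

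On the other hand, $\mu_a$ is non-decreasing, and it doubles at each index $i$ with $a\in Y_i$. By the second condition in~\eqref{eq:active}, each state belongs to at most $8\log R+1$ of the sets $Y_i$. Therefore
\[
m\ge\frac{\sum_{i<M}|Y_i|}{8\log R+1}=\Omega\left(\frac{n^2(1+n/\ell)}{w\log^2n}\right).
\]
Since $w=O(\alpha\beta/n+\log n)$, this is the claimed bound.
\qed

\section{A Harmonic Algorithm for Two or More Agents}\label{sec:harmonic}

The lower bound uses the expected time of a single agent. We now show that it must do so. Like the harmonic algorithm of~\cite{FKLS12}, Algorithm~\ref{alg:harmonic} draws the extent of its search from a power law. It repeats independent rounds and keeps no record of its age. Occasionally a round is far too long, but it is much rarer for this to happen to two agents at once. Let $s=\lceil\log n\rceil$.

\begin{algorithm}[ht]
\While(one round){true}{
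Choose $(i,j)$ with $0\le i\le j\le\min(2i,n)$, with probability $\Theta\bigl(3^{-i}(j-i+1)^{-1-\epsilon}\bigr)$\;
\eIf{$j-i<s$}{
Make sorties of scale $j$, stopping after each with probability $2^j/4^i$\;
}{
Make one long flight, of scale $j$\;
Continue with short flights, of scale $s$, stopping after each with probability $2^s/4^i$\;
Return to the source\;
}}
\caption{A harmonic algorithm for $k\ge2$.}\label{alg:harmonic}
\end{algorithm}

\begin{theorem}\label{thm:harmonic}
For every constant $\epsilon>0$, Algorithm~\ref{alg:harmonic} can be implemented with fair coins and $O(n^2\log n)$ states. It satisfies $\cT(x,k)=O(\log^{1+\epsilon}k)\cdot(|x|+|x|^2/k)$ for all $k\ge2$ and $1\le|x|\le N$.
\end{theorem}
\begin{proof}
There are $O(n\log n)$ pairs with $j-i<s$, and each takes $O(n)$ states. For the other pairs, the agent first draws only $j$ and makes the long flight. It then draws $i$ given $j$, and forgets $j$. This takes $O(n)$ states for each value of $j$ and $O(n)$ for each value of $i$. The total is $O(n^2\log n)$.

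A round with parameters $(i,j)$ has expected duration $O(4^i)$.

\begin{assert}\label{as:round}
If $|x|\le2^j$, then a round with parameters $(i,j)$ finds $x$ within $O(4^i)$ moves with probability $\Omega(4^{i-j})$.
\end{assert}

For $j-i<s$, apply Lemma~\ref{lem:rounds} to the sorties, with $M=\lceil4^i/2^{j+3}\rceil$ and $u=4^{i+1}$.

Now let $j-i\ge s$, so that $s\le i$, and set $M=4^i/2^s$. With probability at least $1/3$, independently of the flights themselves, there are at least $M$ short flights. We condition on this. For $l\le M$, say that short flight $l$ \emph{scores} if it starts within $C4^i$ moves of the beginning of the round, starts within distance $2^s$ of $x$, and visits $x$. Here $C$ is a large constant. Let $X$ be the number of flights that score.

The first $l-1$ short flights have expected total length $O(4^i)$. Their total displacement has mean zero and variance $O(M4^s)=O(4^j)$. So, with probability at least $1/2$, the length is $O(4^i)$ and the displacement is $O(2^j)$. Fix such flights, and a node $v$ within distance $2^s$ of $x$. With probability $\Omega(4^{-j})$, the long flight ends at the node that makes flight $l$ start from $v$. Its length is then $O(2^j)=O(4^i)$. Summing over $v$, flight $l$ scores with probability $\Omega(4^s\cdot4^{-j}\cdot2^{-s})$. Hence $\E(X)=\Omega(4^{i-j})$.

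Among $r\ge1$ horizontal legs of scale $s$, at least half point in the same direction. The total length of those legs is negative binomial, with largest atom $O(2^{-s}/\sqrt r)$. The same holds, independently, for vertical legs. So $r$ short flights have any given total displacement with probability $O(4^{-s}/r)$. Given the past up to the end of flight $l$, flight $l+r+1$ therefore visits $x$ with probability $O(2^{-s}/r)$. Conditioning on the first flight that scores, we get $\E(X\mid X>0)\le2+O(2^{-s}\log M)=O(1)$. Thus $\Pr(X>0)=\Omega(4^{i-j})$, which proves Assertion~\ref{as:round}.

Let $D=|x|$, $j=\lceil\log D\rceil$ and $\rho=\log_43$. For $u\ge1$, the duration $\xi$ of a round satisfies
\[
\E(\min(\xi,u))=O\Bigl(\sum_i3^{-i}\min(4^i,u)\Bigr)=O(u^{1-\rho}).
\]
By Assertion~\ref{as:round} for the pair $(j,j)$, the expected number of rounds until $x$ is found is $O(3^j)=O(D^{2\rho})$. Wald's identity then gives
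\[
\Pr(T_x>u)\le\E(\min(T_x,u))/u=O\bigl((D^2/u)^\rho\bigr).
\]
Since $2\rho>1$, it follows that $\cT(x,2)=O(D^2)$.

Finally, let $D\le t\le D^2$ and $i=\lceil\max(j,\log t)/2\rceil$. Then $i\le j\le2i$, $4^i=\Theta(t)$ and $j-i+1=O(\log(2D^2/t))$. Call a round successful if it has parameters $(i,j)$ and finds $x$ as in Assertion~\ref{as:round}. Apply Lemma~\ref{lem:rounds} with $M=3^i$ and with $u$ a large constant times $4^i$. This yields~\eqref{eq:early} with $\phi(y)=\log^{1+\epsilon}(2y)$. Lemma~\ref{lem:group}, with $k_0=2$, completes the proof.
\end{proof}

\section{Conclusion and Discussion}

For automata that must work for every $k\ge1$ and up to distance $N$, the constant $\epsilon$ in the bound of~\cite{FKLS12} has a price in memory. With fair coins and $0<\epsilon<1$, being $O(\log^{1+\epsilon}k)$-competitive takes $(3-\epsilon+o(1))\log\log N$ bits. In our algorithm, one counter of $\log\log N$ bits holds the distance scale, a second one simulates biased coins, and the remaining $(1-\epsilon)\log\log N$ bits hold the age of the agent. The lower bound shows that no other design saves more than $O(\log\log\log N)$ bits. It also shows that any competitiveness of the form $\log^{1+o(1)}k$ requires $(3-o(1))\log\log N$ bits with fair coins.

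Some questions remain. A factor $\log^2n$ separates the numbers of states in Theorem~\ref{thm:upper} and Corollary~\ref{cor:lower}. Our lower bound also assumes that the agent gets no information from its surroundings. It does not cover agents that notice when they pass through the source, that search on their way home, or that have an exact spiral search as a free procedure. It would be interesting to know whether any of these abilities removes the need to remember one's age.

\begin{thebibliography}{99}

\bibitem{CDGN21}
A.~Clementi, F.~d'Amore, G.~Giakkoupis, and E.~Natale.
Search via parallel L\'evy walks on $\mathbb{Z}^2$.
In \emph{Proc. PODC}, 2021. arXiv:2004.01562.

\bibitem{CELU17}
L.~Cohen, Y.~Emek, O.~Louidor, and J.~Uitto.
Exploring an infinite space with finite memory scouts.
In \emph{Proc. SODA}, 2017. arXiv:1704.02380.

\bibitem{ELUW13}
Y.~Emek, T.~Langner, J.~Uitto, and R.~Wattenhofer.
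Ants: mobile finite state machines.
arXiv:1311.3062, 2013.

\bibitem{FK17}
O.~Feinerman and A.~Korman.
The ANTS problem.
\emph{Distributed Computing} 30, 2017. arXiv:1701.02555.

\bibitem{FKLS12}
O.~Feinerman, A.~Korman, Z.~Lotker, and J.-S.~Sereni.
Collaborative search on the plane without communication.
In \emph{Proc. PODC}, 2012. arXiv:1205.2170.

\bibitem{GK20}
B.~Guinard and A.~Korman.
Tight bounds for the cover times of random walks with heterogeneous step lengths.
arXiv:2002.05443, 2020.

\bibitem{KY76}
D.~E.~Knuth and A.~C.~Yao.
The complexity of nonuniform random number generation.
In \emph{Algorithms and Complexity: New Directions and Recent Results}, Academic Press, 1976.

\bibitem{LR99}
G.~Latouche and V.~Ramaswami.
\emph{Introduction to Matrix Analytic Methods in Stochastic Modeling}.
SIAM, 1999.

\bibitem{LLNR14}
C.~Lenzen, N.~Lynch, C.~Newport, and T.~Radeva.
Trade-offs between selection complexity and performance when searching the plane without communication.
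In \emph{Proc. PODC}, 252--261, 2014. arXiv:1405.1688.
Journal version in \emph{Distributed Computing} 30(3):169--191, 2017.

\bibitem{NPZ14}
J.~Norris, Y.~Peres, and A.~Zhai.
Surprise probabilities in Markov chains.
arXiv:1408.0822, 2014.

\end{thebibliography}

\clearpage
\appendix
\begin{center}
\textbf{\large{APPENDIX}}
\end{center}

\section{Proof of Lemma~\ref{lem:rounds}}
Let $M'=\min(M,\lceil1/(4q)\rceil)$ and $1\le s\le M'$. The first $s-1$ rounds last longer than $u$ with probability at most $(s-1)\,\E(\min(\xi,u))/u$. So the probability that they last at most $u$, and that none of them is successful or ends the sequence, is at least
\[
1-(s-1)\bigl(q+p+\E(\min(\xi,u))/u\bigr)\ge1/2 .
\]
Hence, with probability at least $q/2$, round $s$ is the first successful round and starts by time $u$. These events are disjoint, and $M'q/2\ge\min(1,Mq)/8$.
\qed

\section{Proof of Lemma~\ref{lem:group}}
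Let $t_0=\max(D,D^2/k)$. We split the integral $\int_0^\infty\Pr(T_x>u)^k\,du$ into three ranges.

The range $u\le Ct_0$ contributes $O(D+D^2/k)$.

For $u=Ct$ with $t_0\le t\le D^2$, we have $\phi(D^2/t)\le\phi(k)$. By~\eqref{eq:early}, the integrand is at most $\exp\bigl(-ckt/(D^2\phi(k))\bigr)$. This range contributes $O(\phi(k)D^2/k)$.

For $u\ge CD^2$, inequality~\eqref{eq:early} with $t=D^2$ gives $\Pr(T_x>u)\le1-c$. This range contributes at most $(1-c)^{k-k_0}\,\cT(x,k_0)=O(\alpha D^2/k)$.
\qed

\end{document}
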